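# How Often Does Strategy Change the Winner of a Sequential Elimination Game?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In voting by sequential elimination, $n$ voters remove candidates in a prescribed order until one of $m$ is left. When the order is a palindrome, strategic and sincere play are known to elect the same candidate. We study the probability that they do so for an arbitrary order, under impartial culture and complete information. We show that it lies between $e^{-6}n^{-2/e}e^{-D}$ and $2e^{-D}$, where $D$ is an explicit measure of imbalance of the order, and that the exponent $2/e$ is optimal. For a bounded number of voters, the probability tends to 1 if and only if $D$ tends to 0 and the order is symmetric on longer and longer stretches at its two ends. When each voter eliminates exactly one candidate, the probability is asymptotic to $e^{2\pi/(3\sqrt3)}/m$.

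## 1 Introduction

A small committee facing a long list of candidates can reach a decision with very little communication: its members strike out one candidate at a time, following a sequence fixed in advance [2]. A sincere member strikes out the remaining candidate she likes least. A strategic member may leave this task to someone who plays later.

Pavloff, Cazenave and Lang [9] study this protocol as a game. Their analysis rests on the fact that the subgame-perfect winner is the sincere winner for the reversed sequence. In particular, strategic behaviour has no effect when the sequence is a palindrome. For other sequences they bound the worst-case loss of Borda score, and their experiments suggest that the average loss is small.

A small loss of score does not mean that the same candidate is elected. This raises two questions.

1. For a given sequence and uniformly random preferences, how likely is it that sincere and strategic play elect the same candidate?
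2. Apart from palindromes, which sequences make this almost certain?

Our answer to Question 1 is a formula. Give weight $\ln(1+1/k)$ to the turn that leaves $k$ candidates, and let $D$ be the net amount of weight that changes hands when the sequence is reversed. The probability of agreement is $e^{-D}$, up to a factor that depends only on the number of voters. We determine the worst-case order of this factor, which is $n^{2/e}$. For Mueller's voting by veto, where everybody plays once, we find the exact asymptotics.

For Question 2, a small $D$ is not enough. Let $\lambda$ be the first position at which a non-palindromic sequence differs from its reverse, and let $\delta=\min(1,D+1/\lambda)$. We show that the probability that strategy changes the winner lies between $\delta^2/108$ and $C\delta^{c/n}$, for absolute constants $c,C>0$. The first exponent is optimal, and the second is optimal up to the value of $c$. The lower bound also shows that palindromes are the only sequences for which the winners agree on every profile.

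Section 2 discusses earlier work and Section 3 sets up the model. Sections 4 and 5 address Questions 1 and 2, and Section 6 sums up. The longer constructions and two of the proofs are in the appendices.

## 2 Related work

Voting by veto is due to Mueller [8]. Bouveret et al. [2] consider general elimination sequences and look for ones that approximate the Borda rule under impartial culture, with sincere voters. Kalinowski, Narodytska and Walsh [4] study expected welfare for the related picking sequences.

The closest work is [9], from which we take the model, the reversal theorem and its corollary on palindromes. The reversal principle goes back to Moulin [6,7], as Walsh [11] points out. The average-case results of [9] are numerical and concern at most ten candidates. We know of no earlier estimate of the agreement probability for general sequences.

Anbarci [1] analyses strict alternation between two agents. Ianovski and Kondratev [3] study the proportional veto core, including its size under impartial culture. Kizilkaya and Kempe [5] characterize a generalized veto core as the set of possible winners over all veto orders. We instead compare two given orders on the same profile.

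Two of our tools are standard: the lack of memory of exponential variables, and revealing random rankings only as far as needed. Generating a profile from independent utilities and testing one generic candidate is also familiar from work on Condorcet winners; see [10] and the work of Sauermann cited there.

## 3 Agreement in sequential elimination games

There are $n$ voters and $m\ge2$ candidates. An *elimination sequence* is a list $\sigma=(\sigma(1),\dots,\sigma(m-1))$ of voters. Each voter has a strict ranking of the candidates, and all rankings are common knowledge. We use the following result.

**Reversal theorem** ([9, Theorem 1]). *Every subgame-perfect equilibrium of the game with sequence $\sigma$ elects the candidate who wins when the reverse of $\sigma$ is played sincerely.*

We therefore compare two sincere runs on one profile: the *forward* run follows $\sigma$, and the *backward* run follows its reverse.

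We number turns by counting down: **turn $k$ is the turn that leaves $k$ candidates**. It is played by $\sigma(m-k)$ in the forward run and by $\sigma(k)$ in the backward run. Let $S_k$ and $S'_k$ be the sets it leaves in the two runs, and put $d_k=|S_k\setminus S'_k|$. Primes always refer to the backward run.

Throughout, rankings are independent and uniform (*impartial culture*). We write $\bar d_k=\mathbb E\,d_k$. The *agreement probability* is
$$A(\sigma)=\Pr(S_1=S'_1)=1-\bar d_1 .$$

Turn $k$ has *weight* $w_k=\ln(1+1/k)$. Let $h_i$ and $h'_i$ be the total weights of the turns of voter $i$ in the two runs. The *imbalance* and the *first asymmetry* of $\sigma$ are
$$D=\frac12\sum_{i}|h_i-h'_i|,\qquad \lambda=\min\{k:\sigma(k)\ne\sigma(m-k)\},$$
with $\lambda=\infty$ for a palindrome. Each turn $k<\lambda$ is played by the same voter in both runs.

*Example 1.* Let $\sigma=1231$ and $m=5$. Voter 1 plays turns 4 and 1 in both runs, while voters 2 and 3 exchange turns 3 and 2. Hence $\lambda=2$ and $D=w_2-w_3=\ln(9/8)$.

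*Example 2.* Let $q_m$ be the probability that $1212\cdots$ and $2121\cdots$ have different sincere winners, so that $q_1=0$ and $q_2=1/2$. If the two voters have different worst candidates, two turns lead to the same problem with $m-2$ candidates. Otherwise one turn leads to the same problem with $m-1$ candidates. Thus $q_m=(1-\frac1m)q_{m-2}+\frac1m q_{m-1}$, which gives $q_m-q_{m-1}=(-1)^m/m$. For odd $m$,
$$A(1212\cdots12)=1-\frac12+\frac13-\dots+\frac1m\;\longrightarrow\;\ln 2 .$$
The values $1+q_m$ match the two-voter simulations of a related rule in [3, Table 2].

## 4 Estimating the agreement probability

### 4.1 General sequences

**Theorem 1.** *Under impartial culture, every elimination sequence satisfies*
$$e^{-6}\,n^{-2/e}\,e^{-D}\;\le\;A(\sigma)\;\le\;2e^{-D}.$$
*The exponent $2/e$ is optimal: for every odd $n\ge3$ some sequence has $A(\sigma)=O(n^{-2/e}e^{-D})$, with an absolute implied constant.*

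We generate the profile from independent exponential utilities of mean 1. In a run, the *level* of a voter is her utility for the last candidate she has eliminated, or 0 if she has not played.

Fix $1\le r<m$ and a candidate $z$. Delete $z$, and play turns $m-1,\dots,r$ of both runs on the other candidates. Turn $k$ now *starts* with $k$ candidates. Let $L_i$ and $L'_i$ be the resulting levels.

**Lemma 1.** *Turn $k$ of the forward run raises the level of its player by $\xi_k/k$, where the $\xi_k$ are independent exponentials of mean 1. The same holds for the backward run, with variables $\xi'_k$. Moreover,*
$$1-\frac{\bar d_r}{r}=\frac mr\;\mathbb E\exp\Big(-\sum_i\max(L_i,L'_i)\Big).\tag{1}$$

*Proof.* Given the history of one run, a voter's utilities for the remaining candidates are only known to exceed her level. The excesses are independent exponentials of mean 1, and the minimum of $k$ of them is exponential with rate $k$.

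Now put $z$ back. By induction on the turns, $z$ survives a run exactly when each voter's utility for $z$ exceeds her final level in the run without $z$. So the expectation in (1) is $\Pr(z\in S_r\cap S'_r)$. Summing over $z$ gives $r-\bar d_r$. ∎

The families $(\xi_k)$ and $(\xi'_k)$ are not independent of each other. Put $Z_k=\xi_k/k-w_k$. Then
$$\mathbb E e^{-Z_k}=1,\qquad \mathbb E e^{-2Z_k}=\frac{(k+1)^2}{k(k+2)},\qquad \prod_{k\ge r}\frac{(k+1)^2}{k(k+2)}=1+\frac1r.\tag{2}$$

**Lemma 2.** *If $r\le\lambda$, then*
$$e^{-D-4\sqrt{n/r}}\le 1-\frac{\bar d_r}r\le\Big(1+\frac1r\Big)e^{-D}.$$

*Proof.* Let $g_i$ and $g'_i$ be the weights of the turns $k\ge r$ of voter $i$. Then $L_i-g_i$ is the sum of the $Z_k$ over her forward turns $k\ge r$. Since $r\le\lambda$, we have $g_i-g'_i=h_i-h'_i$, and so
$$\sum_i\max(g_i,g'_i)=\ln(m/r)+D.$$

For the upper bound, replace $\max(L_i,L'_i)$ in (1) by the level in the run where $i$ has the larger weight. For some fixed sets $J,J'$ of turns this gives
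$$1-\bar d_r/r\le e^{-D}\,\mathbb E\exp\Big(-\sum_{k\in J}Z_k-\sum_{k\in J'}Z'_k\Big).$$
By Cauchy–Schwarz and (2), the expectation is at most $1+1/r$.

For the lower bound, use $\max(L_i,L'_i)\le\max(g_i,g'_i)+(L_i-g_i)_++(L'_i-g'_i)_+$. Jensen's inequality gives
$$1-\bar d_r/r\ge e^{-D-F-F'},\qquad\text{where } F=\sum_i\mathbb E(L_i-g_i)_+ .\tag{3}$$
We have $0\le\mathbb EZ_k\le1/(2k^2)$, $\operatorname{Var}Z_k=1/k^2$ and $\sum_{k\ge r}k^{-2}\le2/r$. Therefore
$$F\le\frac1r+\frac12\sum_i\sqrt{\operatorname{Var}L_i}\le\frac1r+\frac12\sqrt{2n/r}\le2\sqrt{n/r},\tag{4}$$
and the same holds for $F'$. ∎

*Proof of Theorem 1.* The upper bound is Lemma 2 with $r=1$.

For the lower bound, take $r=1$ in (3) and use subadditivity of the positive part. As in (4), the turns $k\ge n$ contribute at most 2 to $F$. A turn $k<n$ contributes at most
$$\mathbb E(Z_k)_+=\frac1k\Big(1+\frac1k\Big)^{-k}\le\frac1{ek}\Big(1+\frac1k\Big).$$
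Hence $F,F'\le(\ln n)/e+3$. Optimality is proved in Appendix A. ∎

**Corollary 1.** *Fix $n$, $\varepsilon>0$, and two words $u,v$ in which voter $i$ has frequencies $p_i,q_i$. If $\sigma$ begins with at least $\varepsilon m$ letters of $uuu\cdots$ and ends with at least $\varepsilon m$ letters of $\cdots vvv$, then*
$$A(\sigma)=\Theta\big(m^{-\frac12\sum_i|p_i-q_i|}\big),$$
*whatever lies in between.*

*Proof.* The turns $k>\varepsilon m$ have total weight $O(1)$. Since $w_k$ is decreasing, $h'_i=p_i\ln m+O(1)$ and $h_i=q_i\ln m+O(1)$. ∎

For fixed $n\ge2$, the round robin $12\cdots n\,12\cdots n\cdots$ thus has agreement probability bounded away from 0. Giving each voter one block, with blocks of equal length, yields $\Theta(1/m)$. This is the order one would get from two independently chosen candidates.

*Remark 1.* Suppose every voter occurs in both $u$ and $v$. Then all levels tend to infinity in probability, so every voter ranks both winners among her top $o(m)$ candidates. The ratio of their Borda scores tends to 1 in probability. Yet if $p\ne q$, the two winners almost always differ.

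### 4.2 One veto per voter

In Mueller's procedure $n=m-1$, so the two bounds of Theorem 1 are far apart. Identity (1) still determines the asymptotics.

**Theorem 2.** *Under impartial culture, as $m\to\infty$,*
$$m\,A(1,2,\dots,m-1)\longrightarrow\exp\int_0^1\frac{dx}{1-x+x^2}=e^{2\pi/(3\sqrt3)}\approx3.35 .$$

The proof is in Appendix B.

## 5 Almost palindromic sequences

**Theorem 3.** *There are absolute constants $c,C>0$ such that, under impartial culture, every non-palindromic sequence satisfies*
$$\frac{\delta^2}{108}\;\le\;1-A(\sigma)\;\le\;C\,\delta^{c/n},\qquad\text{where }\delta=\min\Big(1,D+\frac1\lambda\Big).$$

**Corollary 2.** *The sincere and strategic winners agree on every profile if and only if $\sigma$ is a palindrome. Along a family of sequences with a bounded number of voters, $A(\sigma)\to1$ if and only if $D\to0$ and $\lambda\to\infty$.*

Appendix D shows that the exponent 2 is optimal, that $c/n$ cannot be replaced by anything larger than $2/n$, and that Corollary 2 needs a restriction on the number of voters. In the rest of this section $\sigma$ is not a palindrome.

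### 5.1 Turns common to both runs

A voter has *passed* a candidate in a run if she ranks it weakly below some candidate she has eliminated in that run. A candidate is absent from a run exactly when somebody has passed it there.

Play the two runs side by side, reading each ranking from the bottom only as far as needed. The candidates read in a ranking are those its owner has passed in at least one run. Given everything read so far, the unread parts of the rankings are independent and uniformly ordered.

The *backlog* of a voter is the set of candidates in $S_k\cup S'_k$ that she has passed in either run. Her two sets of passed candidates are nested, so her backlog lies entirely in $S_k\setminus S'_k$ or entirely in $S'_k\setminus S_k$. She is *armed* if her backlog contains a candidate that is in no other backlog.

**Lemma 3.** *Let $2\le k\le\lambda$, and let $i$ be the player of turn $k-1$ in both runs. Condition on everything read before that turn, and write $d=d_k$. Then $d_{k-1}\in\{d,d-1\}$. With $p=\Pr(d_{k-1}=d-1)$:*

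*(a) $p=d/k$ if the backlog of $i$ is nonempty, and $p=\dfrac{2d^2}{k(k+d)}\le d/k$ otherwise;*

*(b) $\Pr(i\text{ is armed after the turn})\ge\mathbf 1\{i\text{ is armed}\}+2d/k-3p$;*

*(c) any other armed voter stays armed with probability at least $1-2/k$.*

*Proof.* Let $x$ and $y$ be the worst candidates of $i$ in $S_k$ and in $S'_k$. If $x\ne y$, the lower of the two is outside $S_k\cap S'_k$. So the intersection loses at most one candidate, and $d$ drops exactly when it loses none. If $x\neq y$ and one of them is in the intersection, that candidate arms $i$.

Suppose the backlog of $i$ is nonempty, say contained in $S_k$. Then $x\notin S'_k$ and $y$ is uniform in $S'_k$. Hence $p=d/k$, and $i$ ends up armed with probability at least $1-p$. This gives (a) and (b).

Suppose the backlog is empty. With probability $2d/(k+d)$, her worst candidate in $S_k\cup S'_k$ belongs to just one of the two sets. Her choice in the other set is then uniform. This gives (a), and shows that she becomes armed with probability at least $\frac{2d(k-d)}{k(k+d)}$. Adding $3p$ yields $\frac{2d}{k}\cdot\frac{k+2d}{k+d}\ge\frac{2d}k$, which is (b).

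For (c), let $z$ be a candidate that arms another voter. It is unread in the ranking of $i$, and it continues to arm that voter unless $i$ passes it. In each run this happens with probability at most $1/k$. ∎

### 5.2 Lower bound

By Lemma 3(a), $\bar d_{k-1}\ge(1-1/k)\bar d_k$ for $2\le k\le\lambda$. Hence
$$1-A(\sigma)=\bar d_1\ge\bar d_\lambda/\lambda.\tag{5}$$
Turn $\lambda$ is played by different voters in the two runs, but this may cancel earlier differences instead of creating one. The next lemma, proved in Appendix C, limits such cancellation.

**Lemma 4.** $\bar d_\lambda\ge1/(12\lambda)$.

If $D\le2/\lambda$, then $\delta\le3/\lambda$, and (5) gives $1-A\ge1/(12\lambda^2)\ge\delta^2/108$.

If $D>2/\lambda$, then (5) and Lemma 2 give $A\le(1+1/\lambda)e^{-D}\le e^{-D/2}\le e^{-\delta/3}$. So $1-A\ge\delta/4$. This proves the lower bound of Theorem 3.

### 5.3 Upper bound

The runs merge in two stages. A large discrepancy shrinks at a rate that does not depend on $n$, until it is of order $n$. The rest disappears more slowly.

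**Lemma 5.** *If $1\le K\le r\le\lambda$, then $\bar d_K\le\frac43n+2(K/r)^{2/3}\,\bar d_r$.*

*Proof.* Let $\alpha_k$ be the number of armed voters after turn $k$, and put $\Psi_k=d_k-\alpha_k/3-n$. By Lemma 3(b,c), the conditional expectation of $\alpha_{k-1}$ is at least $\alpha_k+2d_k/k-3p-2n/k$. That of $d_{k-1}$ is $d_k-p$. The terms in $p$ cancel, so the conditional expectation of $\Psi_{k-1}$ is at most
$$\Psi_k-\frac2{3k}(d_k-n)\le\Big(1-\frac2{3k}\Big)\Psi_k .$$
To conclude, use $\Psi_r\le d_r$, $d_K\le\Psi_K+\frac43n$, and
$$\prod_{k=K+1}^r\Big(1-\frac2{3k}\Big)\le\Big(\frac{K+1}{r+1}\Big)^{2/3}\le2(K/r)^{2/3}.\qquad∎$$

**Lemma 6.** *Let $K\ge4n$ and $2K\le\lambda$. Conditionally on everything read up to and including turn $2K$, and with $d=d_{2K}$,*
$$\mathbb E(d-d_K)\ge\frac{d^2}{480(n+d)}.$$

*Proof.* Let $Q=\mathbb E(d-d_K)$. We may assume $Q<d/2$, so that $\mathbb Ed_k\ge d/2$ for $K\le k\le2K$. Let $f_i$ be the fraction of the next $K$ turns played by $i$, and let $Q_i$ be the expected total drop of $d_k$ at her turns. Thus $\sum_iQ_i=Q$.

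Consider the probability that $i$ is armed. By Lemma 3(b), each of her turns increases it by at least $d/(2K)$ minus three times the expected drop at that turn. By (c), each other turn preserves at least a fraction $1-2/k$ of it, and
$$\prod_{k=K+1}^{2K}\Big(1-\frac2k\Big)=\frac{K-1}{2(2K-1)}\ge\frac15 .$$
Just before her $(s+1)$-st turn, she is therefore armed with probability
$$a\ge \frac{sd}{10K}-3Q_i.$$
By (a), the expected drop at that turn is at least
$$\frac{\mathbb E[d_k\mathbf 1\{i\text{ is armed}\}]}{2K}\ge\frac{da-Q}{2K}.$$
Summing over $0\le s<f_iK$ gives
$$\Big(1+\frac32df_i\Big)Q_i+\frac{f_iQ}2\ge\frac{d^2f_i(f_i-1/K)}{40}.$$

If $f_i\ge1/(2n)$, then $f_i-1/K\ge f_i/2$ and $1+\frac32df_i\le2f_i(n+d)$. For such a voter,
$$Q_i+\frac{f_iQ}2\ge\frac{f_i\,d^2}{160(n+d)}.$$
These voters play at least half of the turns. Summing over them gives $\frac32Q\ge d^2/(320(n+d))$. ∎

*Proof of the upper bound in Theorem 3.* We may assume $\delta<1$. Put $r=\lfloor1/\delta\rfloor$, so that $r\le\lambda$ and $rD\le1$. Lemma 2 gives $\bar d_r\le rD+4\sqrt{nr}\le5\sqrt{nr}$. Lemma 5 then gives $\bar d_K\le12n$ for all $K\le r^{1/4}$.

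Suppose $K\ge4n$ and $2K\le r^{1/4}$, and write $x=\bar d_{2K}$ and $y=\bar d_K$. By convexity, $\mathbb E[d_{2K}^2/(n+d_{2K})]\ge x^2/(13n)$. Since $d_{2K}$ is an integer, this expectation is also at least $x/(2n)$. Lemma 6 thus gives
$$x-y\ge\frac{x(1+x)}{7200\,n},\qquad\text{and hence}\qquad\frac y{1+y}\le\Big(1-\frac1{7200\,n}\Big)\frac x{1+x}.$$

The number of powers of two $K$ to which this applies is at least $\frac14\log_2r-\log_2(16n)$. Also, $\bar d_k$ never increases as the turns count down from $\lambda$, and $\bar d_1\le1$. Therefore
$$\bar d_1\le\frac{2\bar d_1}{1+\bar d_1}\le2\exp\Big(-\frac{\frac14\log_2r-\log_2(16n)}{7200\,n}\Big).$$
Since $r\ge1/(2\delta)$, this is at most $C\delta^{c/n}$. ∎

## 6 Conclusion

We have compared the sincere and strategic winners of a sequential elimination game under impartial culture. Three points stand out.

1. With few voters, the imbalance of the sequence determines the agreement probability up to a constant factor. In general the formula can be off by a factor of order $n^{2/e}$, and no more.
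2. With few voters, strategy is almost irrelevant exactly when the imbalance is small and the sequence is symmetric on long stretches at its ends.
3. Strategy can change the winner almost always while having almost no effect on the winner's Borda score.

The best constant $c$ in Theorem 3 remains open. Our proofs rely on independent uniform rankings, and we do not know what replaces the imbalance for correlated preferences such as the Mallows profiles simulated in [9].

# Appendices

In Appendices A and B we use Lemma 1 with $r=1$ and write
$$W=m\,e^{-\sum_iL_i}=e^{-\sum_kZ_k}.$$
For every positive integer $p$, we have $\mathbb EW^p=m^p\prod_{k<m}\frac k{k+p}\le p!$. The same holds for $W'$.

## A Optimality of the exponent $2/e$

Take $n=2N+1$ voters, named $0,1,\dots,N,1^*,\dots,N^*$. Put $m=M^2$, where $M\to\infty$ with $N$ fixed. For each $1\le k\le N$:

- let $\sigma(k)=k$ and $\sigma(m-k)=k^*$;
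- for $kM\le t<(k+1)M$, let $\sigma(t)=k^*$ and $\sigma(m-t)=k$.

All other positions go to voter 0, who has the same turns in both runs.

In the forward run, $k^*$ plays turn $k$, and $k$ plays the turns $kM\le t<(k+1)M$. This block has total weight exactly $w_k$. All other turns of nonzero voters have total weight $o(1)$. The backward run exchanges $k$ and $k^*$, so $D\to0$.

The contribution of the block to its player's level has mean tending to $w_k$ and variance tending to 0. Up to errors tending to 0 in probability, $L_{k^*}-L'_{k^*}=Z_k$ and $L'_k-L_k=Z'_k$. Put $R=\sum_{k\le N}|Z_k|$. By (1), the bound $\mathbb E[WW']\le2$ and Cauchy–Schwarz,
$$\begin{aligned}
A(\sigma)&=\mathbb E\Big[\sqrt{WW'}\,e^{-\frac12\sum_i|L_i-L'_i|}\Big]\\
&\le\mathbb E\sqrt{We^{-R}\,W'e^{-R'}}+o(1)\\
&\le\mathbb E[We^{-R}]+o(1)=\prod_{k\le N}\mathbb Ee^{-2(Z_k)_+}+o(1).
\end{aligned}$$

The variable $Z_k$ is positive with probability $(1+1/k)^{-k}\ge1/e$, and is then exponential with rate $k$. So the $k$-th factor is at most $1-\frac2{e(k+2)}$, and the product is $O(N^{-2/e})$. Taking $M$ large completes the proof of Theorem 1. ∎

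## B Proof of Theorem 2

After the deletion in Lemma 1 there are $n=m-1$ voters and $n$ candidates. By (1),
$$mA(\sigma)=\mathbb E[WW'e^{T}],\qquad\text{where } T=\sum_{t=1}^n\min(L_t,L'_t).$$
We have $T\le\sum_{t\le m/2}L_t+\sum_{t>m/2}L'_t$. Each of these sums consists of at most $m/2$ independent exponentials with rates at least $m/2$. Hence every fixed moment of $e^T$ stays bounded as $m\to\infty$, as do those of $W$ and $W'$. It is therefore enough to prove the following two claims, where $g(x)=1-x+x^2$.

**Claim 1: $T\to\int_0^1dx/g(x)$ in probability.**

Let $U_t$ and $U'_t$ be the sets that voter $t$ faces in the two runs. They have sizes $n+1-t$ and $t$. The first depends only on the voters before $t$, and the second only on the voters after $t$. So they are independent uniform subsets. Their union has size at least $n/2$, with mean $ng(t/n)+O(1)$ and variance $O(n)$.

The variable $\eta_t=|U_t\cup U'_t|\cdot\min(L_t,L'_t)$ is exponential with mean 1 and independent of the utilities of all other voters. Consequently
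$$\mathbb E\Big|T-\frac1n\sum_t\frac{\eta_t}{g(t/n)}\Big|\to0 .$$
By Chebyshev's inequality, it remains to show that $\operatorname{Cov}(\eta_s,\eta_t)\to0$ uniformly over $s\ne t$.

Resample the utilities of voter $s$, and call the new value $\tilde\eta_t$. It is independent of $\eta_s$. A common turn never increases the difference between two sets of equal size, as seen in the proof of Lemma 3. So the resampling changes $U_t\cup U'_t$ in at most two elements. Both versions of this set are independent of the utilities of $t$, so her worst candidate in it changes with probability $O(1/n)$. As fourth moments are bounded, $\mathbb E(\eta_t-\tilde\eta_t)^2\to0$ uniformly. This proves Claim 1.

**Claim 2: $\mathbb E[WW']\to1$.**

Let $W_K=\exp(-\sum_{k\le K}Z_k)$. It has mean 1 and is bounded by $K+1$, and (2) gives $\mathbb E(W-W_K)^2\le2/(K+2)$. It therefore suffices to show, for fixed $K$, that $(\xi_k)_{k\le K}$ and $(\xi'_k)_{k\le K}$ are asymptotically independent.

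Call the first $K$ and the last $K$ voters *outer*. Let $U$ and $U'$ be the sets of $2K$ candidates left when only the other voters play, in increasing and in decreasing order respectively. A common sincere turn preserves inclusion between sets. Hence the last $K$ turns of the full forward and backward runs take place inside $U$ and $U'$ respectively.

Reveal all utilities of the non-outer voters. For each outer voter, reveal her $K$ worst candidates and their utilities. This determines both runs except for their last $K$ turns. With probability $1-O(K^3/n)$, no candidate revealed for an outer voter lies in $U\cup U'$.

On this event, the utilities of each outer voter on $U\cup U'$ are fresh independent exponentials, shifted by her $K$-th lowest utility. These shifts tend to 0 in probability. The last $K$ turns of the two runs are played by disjoint groups of voters, so Claim 2 follows. ∎

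## C Proof of Lemma 4

Put $r=\lambda$ and $\varepsilon=\Pr(S_r\ne S'_r)\le\bar d_r$. Turn $r$ is played by a voter $i$ in the forward run and by a voter $j\ne i$ in the backward run. We show that if the runs usually agree after this turn, then they must sometimes agree just before it.

In a run stopped at any point, call a candidate *$l$-private* if voter $l$ is the only voter who has passed it. Such a candidate was eliminated by $l$.

**Exchange property.** *Let $z$ be an eliminated candidate and $s$ a survivor, and exchange them in the ranking of $l$. Then $z$ survives if and only if it was $l$-private. In that case the new run is the old one with $s$ eliminated in place of $z$.*

Indeed, nothing changes before the turn at which $z$ was eliminated. If that turn does not belong to $l$, then $z$ is still eliminated. Otherwise $l$ eliminates $s$ instead. The later eliminations are then unchanged up to the first turn, if any, at which another voter passed $z$ in the old run. At that turn she eliminates $z$.

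For a given run and voter $l$, consider the map on profiles that exchanges her highest private candidate with her lowest survivor. If she has no private candidate, the map does nothing. By the exchange property it is an involution, so it preserves the uniform distribution.

Call a run *long* if it stops after turn $r$, and *short* if it stops just before. Call a profile $V$ *good* if both of the following hold.

1. We have $S_r=S'_r$ at $V$ and at its images under three involutions: those of $i$ and of $j$ for the long forward run, and that of $j$ for the long backward run.
2. The highest $j$-private candidate of the short forward run, if there is one, is not passed by $i$ at turn $r$.

Condition 1 fails with probability at most $4\varepsilon$. For condition 2, read only what the short forward run requires. Failure means that one given unread candidate lies below $r+1$ other unread candidates in the ranking of $i$. This has probability $1/(r+2)\le1/3$. Thus $\Pr(\text{good})\ge2/3-4\varepsilon$.

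Let $V$ be good. Let $x$ and $y$ be the candidates eliminated at turn $r$ in the forward and backward runs. Then $x$ is the highest $i$-private candidate of the long forward run, and $y$ is the highest $j$-private candidate of the long backward run. Condition 1 and the exchange property give three facts about the long runs:

- $x$ is also $i$-private in the backward run;
- $y$ is also $j$-private in the forward run, and in particular $x\ne y$;
- the highest $j$-private candidate of the forward run is $j$-private in the backward run, and so equals $y$.

By condition 2, $y$ is also the highest $j$-private candidate of the short forward run.

Let $V^*$ be obtained by exchanging $x$ and $y$ in the ranking of $j$. By the exchange property, the short forward run now leaves $S_r\cup\{y\}$. The short backward run is unchanged, since $j$ passed neither $x$ nor $y$ in it. So it also leaves $S_r\cup\{y\}$, and $S_{r+1}=S'_{r+1}$ at $V^*$.

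We can recover $x$ from $V^*$ as the highest $j$-private candidate of the short forward run, and $y$ is one of the $r+1$ survivors. Hence $V\mapsto V^*$ is at most $(r+1)$-to-one, and
$$\Pr(S_{r+1}=S'_{r+1})\ge\frac{2/3-4\varepsilon}{r+1}.$$

Given $S_{r+1}=S'_{r+1}$, all backlogs are empty. So $i$ and $j$ eliminate independent uniform candidates, which differ with probability at least $1/2$. Therefore $2(r+1)\varepsilon\ge2/3-4\varepsilon$, and
$$\varepsilon\ge\frac1{3(r+3)}\ge\frac1{12r}.\qquad∎$$

## D Tightness of Theorem 3

Exponents on voters denote repetition.

**The lower bound.** Let $\sigma=3^{\lambda-1}\,1\,2\,3^{\lambda-1}$. The runs coincide until $\lambda+2$ candidates remain. The winners differ exactly when three things happen:

- voters 1 and 2 have the same worst candidate among these;
- their second worst candidates differ;
- one of these two is the favourite of voter 3 among the $\lambda+1$ candidates other than the common worst.

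Hence
$$1-A(\sigma)=\frac1{\lambda+2}\cdot\frac\lambda{\lambda+1}\cdot\frac2{\lambda+1}\le2\delta^2 .$$
Here $D=w_\lambda-w_{\lambda+1}$, so $\delta\to0$ as $\lambda\to\infty$.

**The upper bound.** Let $n\ge2$, let $u$ consist of the first $s^2$ letters of the round robin on $n$ voters, and let $\bar u$ be its reverse. Take $\sigma=\bar u\,1^s2^s\,u$. Then $\lambda=s^2+1$ and
$$D=\ln\frac{(\lambda+s)^2}{\lambda(\lambda+2s)}\le\frac1\lambda,\qquad\text{so}\qquad\delta\le\frac2\lambda .$$

After $\bar u$, the runs share $\lambda+2s$ candidates. With probability tending to $1/e$ as $s\to\infty$, the $s$ worst of these for voter 1 and the $s$ worst for voter 2 have exactly one candidate in common. In that case each run removes the union of these two sets and one more candidate. The extra candidate is chosen by voter 2 in one run and by voter 1 in the other, and the choices differ with probability $\lambda/(\lambda+1)$. We then have $d_\lambda=1$, and each of the two candidates in the symmetric difference lies in exactly one backlog.

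This last property persists as long as $d_k=1$. A player who newly passes one of the two candidates eliminates it, and a new member of the symmetric difference has been passed only by the current player. So at most two voters have a nonempty backlog at any time.

A voter can acquire a backlog only at her own turn. Hence, among any $n$ consecutive turns of $u$, at most two are played by a voter with a nonempty backlog. Group the turns of $u$ into rounds of $n$, starting from the end. By Lemma 3(a), the discrepancy survives to the end with probability at least
$$\prod_{k\ge2}\Big(1-\frac2{k(k+1)}\Big)\prod_{j=0}^{\lambda}\Big(1-\frac1{jn+2}\Big)^2=\Omega(\lambda^{-2/n}).$$

Thus $1-A(\sigma)=\Omega(\lambda^{-2/n})=\Omega(\delta^{2/n})$ for large $s$, with absolute implied constants. Taking $n=s$ gives sequences with $D\to0$ and $\lambda\to\infty$ for which $A(\sigma)$ stays bounded away from 1. ∎
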